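# One Interval Suffices: Feature Relevance for Trustworthy Regression with Polynomial Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature that does not affect the conditional mean can still affect the certainty of a prediction. Hinder, Brinkrolf, and Hammer showed that such a feature is revealed by some moment of the label, of an order that cannot be bounded in advance. We ask what is lost if features are selected for a single certainty measure instead. We consider conditional densities $\exp(-\text{polynomial})$ of arbitrary degree whose coefficients are continuous semialgebraic functions of continuously distributed features, for example outputs of a ReLU network. In these models every strongly relevant feature is found from any two quantiles, from mean and variance, or from the one bit that records whether the label lies in a fixed bounded interval. A feature can hide from the mean or the median only by rescaling or by symmetry. Moreover, a semialgebraic prediction set can have exact conditional coverage $\tau\neq1/2$ only in a location-scale model. All results follow from a transcendence theorem for integrals of $e^{-Q}$ along algebraic families of polynomials $Q$.

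**Keywords:** Feature relevance · Trustworthy regression · Quantiles · Conditional coverage · Exponential periods

## 1 Introduction

A regression model used for critical decisions should report how certain it is, and feature selection should not remove the information needed for this. Hinder, Brinkrolf, and Hammer [8] showed that selection based on the mean squared error can remove exactly this information. As a remedy they select features for the powers $Y,Y^2,\dots$ of the label. Under Carleman's condition, all powers together detect every relevant feature.

In practice one reports a single certainty measure, such as the 10%–90% band in Fig. 1 of [8]. This suggests a converse question: *if a feature does not move this one band, can it matter for any other certainty measure?* The examples in [8] raise a second question. Each of them hides a feature from the mean either by rescaling the noise or by keeping the conditional law symmetric. *Is there any other way to hide?*

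For arbitrary distributions both answers are yes. Counting parameters suggests the same for every flexible model: if the conditional law has $q$ parameters, fixing two quantiles leaves $q-2$ directions in which a feature can act unnoticed.

We show that both answers are no for polynomial energy models, whatever the value of $q$. The unnoticed directions exist, but no algebraic curve can follow them.

We introduce the models (Sect. 2) and the relevance notions (Sect. 3) and discuss earlier work (Sect. 4). We then prove the transcendence theorem (Sect. 5), apply it to feature selection and coverage (Sect. 6), examine the assumptions (Sect. 7), and conclude (Sect. 8).

## 2 Trustworthy Regression with Polynomial Energies

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. A *Nash function* on an interval is a real-analytic algebraic function.

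**Definition 1.** *The pair $(\mathbf X,Y)$ is a* polynomial energy model *if $\mathbf X$ has a density that is positive on an open, possibly unbounded box $\Omega\subseteq\mathbb R^d$ and zero outside, and for almost all $x$ the conditional law of $Y$ is*

$$\mu_x(\mathrm dy)\ \propto\ \exp\Big(-\sum_{k=1}^q c_k(x)y^k\Big)\mathrm dy \tag{1}$$

*with continuous semialgebraic $c_k:\Omega\to\mathbb R$. The model is* regular *if $c_q>0$ on $\Omega$.*

These laws can be skewed and can have many modes. The $c_k$ may be splines or outputs of a ReLU network. The class contains all joint densities $\exp(-\text{polynomial})$, a standard extension of Gaussian graphical models [14]. In particular, it contains every acyclic structural equation model with polynomial mechanisms and independent additive Gaussian noise, with any variable as the label.

**Shape.** If $c_q>0$, put $\mathrm{loc}=-c_{q-1}/(qc_q)$ and $\mathrm{sc}=c_q^{-1/q}$. In the *normal coordinate* $(y-\mathrm{loc})/\mathrm{sc}$, the polynomial in (1) becomes monic and has no term of degree $q-1$. We drop its constant term and call the result the *shape* of $\mu_x$. Two laws have the same shape exactly if an increasing affine map carries one to the other.

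**Arcs.** An *arc* is a family (1) indexed by an open interval $I$, with Nash coefficients, $q$ even, and $c_q>0$. A *Nash family of sets* is given by Nash functions $z_1<\dots<z_m$ on $I$: the set $U_x$ is the union of a fixed selection of the $m+1$ intervals that these points bound.

A semialgebraic function of one variable is Nash outside a finite set. Likewise, up to endpoints and isolated points, the fibres of a planar semialgebraic set form Nash families outside a finite set [2]. Hence almost every axis-parallel line in $\Omega$ splits into finitely many points and arcs, where $q$ may depend on the arc.

## 3 Feature Relevance for Certainty Measures

As in [8], $X_{C_i}$ denotes all features except $X_i$.

**Definition 2.** *The feature $X_i$ is* strongly relevant *[10] if $Y\not\perp\!\!\!\perp X_i\mid X_{C_i}$. For a functional $T$ of distributions, $X_i$* moves *$T$ if $T(\mu_{\mathbf X})$ is not almost surely a function of $X_{C_i}$.*

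Moving the expectation of $g(Y)$ is strong $\mathbb E$-relevance to $g(Y)$ in the sense of [8]. In a polynomial energy model, $X_i$ is strongly relevant exactly if some $c_k$ depends on $x_i$. Since $\Omega$ is a box, these features form the unique smallest set that determines the conditional law, the Markov boundary.

The two ways of hiding in [8] both occur in our class.

*Example 1 (Rescaling).* Let $Y=X_1+X_2\varepsilon$ with $X_2>0$ and independent Gaussian $\varepsilon$. Depending on how $\varepsilon$ is centred, $X_2$ leaves the mean or one chosen quantile fixed.

*Example 2 (Symmetry).* Let $\mu_x\propto\exp(-y^4+xy^2)$. The feature turns one mode into two, but moves neither the mean nor the median.

## 4 Earlier Approaches

**Moments.** Theorem 2 of [8] uses all moments. Related hierarchies appear in sufficient dimension reduction [19]. For (1), exponential family theory shows that the first $q$ moments suffice. We know of no earlier guarantee for these models that is independent of $q$. Recent work on Markov boundaries for prediction *assumes* that every boundary feature moves the mean [17]. Corollary 2 determines how this can fail in our class.

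**Conditional Coverage.** Distribution-free conditional coverage from finite samples is impossible with non-trivial sets [11], whereas normalized residuals are conditionally valid in location-scale models [5]. Corollary 3 is a converse to the latter result. It applies even if the distribution is known.

**Vanishing Integrals.** Pakovich and Muzychuk [12] solved the polynomial moment problem by studying the subspaces invariant under the monodromy group of one fixed polynomial; see also [1]. We adopt this viewpoint, but must treat arbitrary algebraic families of polynomials.

Several of our tools are known. These include the differential equations for integrals of $e^{-Q}$ [6,7], steepest descent contours [13], the formula for the period determinant, the Seifert form and the linear algebra of Lemma 1 (cf. [3]), and splittings of lattices [18]. Rescaling $Q$ is a basic device of irregular Hodge theory [16]. Lemma 5 is a Lie-irreducibility statement in the spirit of Katz [9], and Proposition 1 is modelled on the theorem of the fixed part [4]. We prove the versions that we need.

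## 5 On the Relation of Certainty Measures and Shape

**Theorem 1.** *Let $(\mu_x)_{x\in I}$ be an arc whose shape is not constant.*

*(a) If a Nash family of sets satisfies $\mu_x(U_x)=\tau\in(0,1)$ for all $x$, then $\tau=1/2$, the sets are unbounded on exactly one side, and every $\mu_x$ is symmetric.*

*(b) If the mean of $\mu_x$ is a Nash function of $x$, then every $\mu_x$ is symmetric.*

*(c) There are no Nash functions $g_0,g_1$ with $\int(y^2+g_1(x)y+g_0(x))\,\mu_x(\mathrm dy)=0$ for all $x$.*

In particular, the median of symmetric laws is the only quantile that can be algebraic along such an arc.

Each hypothesis says that an integral over one contour vanishes identically. The integral then vanishes on a whole space of contours, which we call algebraic. We show that algebraic spaces are largely determined by the monodromy group of a single polynomial of the family (Proposition 1). The theorem follows by comparing degrees.

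### 5.1 Periods and Monodromy

Let $\zeta=e^{2\pi\mathrm i/q}$. A *datum* $P=(Q,z)$ consists of a monic complex polynomial $Q$ of degree $q$ and a point $z\in\mathbb C^m$. Let $\|P\|$ be $2$ plus the largest modulus of the coefficients and the $z_j$.

Let $\hat H$ be the space of formal combinations

$$\gamma=\sum_{a\in\mathbb Z/q}n_ae_a+\sum_{j=1}^m n'_jo_j$$

whose complex coefficients sum to zero, and let $H\subseteq\hat H$ be given by $n'=0$. For a polynomial $f$, let $\Phi$ be a primitive of $fe^{-Q}$ and $\Phi(\infty_a)$ its limit in direction $\zeta^a$. Put

$$\int_\gamma f=\sum_a n_a\Phi(\infty_a)+\sum_j n_j'\Phi(z_j),\qquad \Pi(P)\gamma=\Big(\big(\textstyle\int_\gamma y^{k-1}\big)_{k=1}^{q-1},\ \big(n'_je^{-Q(z_j)}\big)_{j=1}^m\Big).$$

For even $q$, the real line is $\Gamma=e_0-e_{q/2}$.

Let $\rho$ send $e_a$ to $e_{a+1}$ and fix each $o_j$. We declare the $e_a$ orthonormal. The vectors $v_l=q^{-1/2}\sum_a\zeta^{-la}e_a$ with $0\ne l\in\mathbb Z/q$ form an orthonormal basis of $H$, and $\rho v_l=\zeta^lv_l$.

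The square matrix $\Pi$ is entire in $P$. Differentiate under the integral and reduce degrees using $\int_\gamma(h'-hQ')=\sum_jn'_jh(z_j)e^{-Q(z_j)}$. This gives

$$\mathrm d\Pi=M\,\Pi, \tag{2}$$

where $M$ is a matrix of polynomial 1-forms in $P$ with rational coefficients. For $Q=y^q$, the integral $\int_{v_l}y^{k-1}$ is non-zero exactly if $k=l$, so $\Pi$ is invertible there. By (2), it is invertible everywhere.

The *rescaled* datum is $P^\epsilon=(Q^\epsilon,\epsilon z)$ with $Q^\epsilon(y)=\epsilon^qQ(y/\epsilon)$. It is polynomial in $\epsilon$. Substituting $y\mapsto\zeta y$ gives

$$\Pi(P^\zeta)\rho=\Delta\,\Pi(P)\quad\text{with a constant invertible diagonal matrix }\Delta. \tag{3}$$

**Half-Planes.** For $\theta\in\mathbb R$, label the branches of $Q^{-1}$ far out on the ray $e^{-\mathrm i\theta}\mathbb R_{>0}$ by $\eta_a(t)\sim\zeta^ae^{-\mathrm i\theta/q}|t|^{1/q}$. The monodromy group $G(Q)$ permutes the labels, and hence the $e_a$. It does not depend on $\theta$, and it contains $\rho$.

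Since $\rho$ has simple spectrum, $H$ is uniquely an orthogonal sum of irreducible $G(Q)$-subspaces $H_S=\operatorname{span}\{v_l:l\in S\}$. We call these sets $S$ the *constituents* of $Q$.

By $D=(\theta,r)$ we mean the half-plane $\{\operatorname{Re}(e^{\mathrm i\theta}t)>r\}$ with the labelling given by $\theta$. Its boundary must avoid the critical values. Let $\sigma_D$ be the monodromy of a loop in $D$ that runs counterclockwise around all critical values in $D$. On $H$ define

$$H_D=\operatorname{im}(\sigma_D-1),\qquad p_D=(\sigma_D-1)(\rho-1)^{-1},\qquad \beta(u,u')=\langle(\rho-1)^{-1}u,u'\rangle .$$

The form $\beta$ is diagonal in the basis $v_l$, and $\operatorname{Re}\beta(u,u)=-\|u\|^2/2$.

**Lemma 1.** *(i) We have $H=H_{\theta,r}\oplus H_{\theta+\pi,-r}$, and $p_{\theta,r}$ is the projection onto the first summand.*

*(ii) We have $\rho p_{\theta,r}\rho^{-1}=p_{\theta+2\pi,r}$ and $\beta(p_{\theta,r}u,u')=\beta(u,(1-p_{\theta-\pi,-r})u')$.*

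*(iii) The operators $\rho$ and $p_D$ generate the same algebra on $H$ as $G(Q)$.*

*Proof.* Write $\sigma=\sigma_{\theta,r}$. Relabelling gives $\sigma_{\theta+2\pi,r}=\rho\sigma\rho^{-1}$. Cutting a large disc along $\partial D$ gives $\sigma_{\theta-\pi,-r}=\sigma^{-1}\rho$. Hence $H_{\theta+\pi,-r}=\operatorname{im}(\rho-\sigma)$.

The components of $Q^{-1}(D)$ are simply connected by the maximum principle, and they correspond to the cycles of $\sigma$. By Riemann–Hurwitz, $\dim H_D$ is the number of critical points over $D$, counted with multiplicity. So the two dimensions in (i) sum to $q-1$, and (i) follows from $\rho-1=(\sigma-1)+(\rho-\sigma)$.

The $\beta$-adjoint of $p_D$ is $(\sigma^{-1}-1)(\rho^{-1}-1)^{-1}=1-(\sigma^{-1}\rho-1)(\rho-1)^{-1}$, which gives (ii). Finally, $\sigma_D=1+p_D(\rho-1)$, and for generic $\theta$ the $\sigma_{\theta,r}$ generate $G(Q)$. ∎

**Growth.** For a $k$-dimensional subspace $W\subseteq\hat H$, fix a generator of $\bigwedge^kW$ and let $\omega_W(P)\neq0$ be its image under $\Pi(P)$.

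If $W\subseteq H$, the step function $r\mapsto\dim(W\cap H_{0,r})$ decreases from $k$ to $0$. Let $s_W(Q)$ be the sum of its $k$ jump positions. Each $\sigma_{0,r}$ is locally constant in $Q$ where it is defined, so $s_W$ is continuous. Also $s_W(Q^\epsilon)=\epsilon^qs_W(Q)$ for $\epsilon>0$.

**Lemma 2.** *With constants depending only on $q,m,W$:*

*(i) $\big|\log\|\omega_W(P)\|\big|\le\|P\|^C$, and $\log\|\omega_W(P^\epsilon)\|=\epsilon^q\log\|\omega_W(P)\|+O(\log\|P\|)$ for $\epsilon\in[1,2]$.*

*(ii) If $W\subseteq H$, then $\log\|\omega_W(P)\|=-s_W(Q)+O(\log\|P\|)$.*

*Proof.* Let $t_1,\dots,t_{q-1+m}$ list the critical values and the $Q(z_j)$. By continuity we may assume that their imaginary parts are distinct.

Lift each ray $t_i+\mathbb R_{\ge0}$ through $Q$, starting at the critical point or at $z_j$. This gives a contour $\gamma_i$ of the form $e_a-e_{a'}$ or $e_a-o_j$. In the first case the monodromy around $t_i$ is the transposition $(a\,a')$. Hence the contours of the first kind with $\operatorname{Re}t_i>r$ span $H_{0,r}$, and all $\gamma_i$ together form a basis of $\hat H$. Only finitely many such bases exist.

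On the part of $\gamma_i$ where $Q-t_i\in[n,n+1]$, we have $|y|\le(\|P\|+n)^C$. The contour lies on the real algebraic curve $\operatorname{Im}Q=\operatorname{Im}t_i$ of degree $q$. By Crofton's formula, its length in a disc is at most a constant times the radius. Summing over $n$ gives

$$\Pi(P)\gamma_i=e^{-t_i}u_i,\qquad\|u_i\|\le\|P\|^C.$$

The function $e^{\sum t_i}\det\Pi(P)$ is therefore entire, zero-free, and of polynomial growth, so it is constant. Thus the matrix $(u_i)$ also has a polynomially bounded inverse. Writing the generator of $\bigwedge^kW$ as $\sum_Jw_J\bigwedge_{i\in J}\gamma_i$, we obtain

$$\log\|\omega_W(P)\|=-\min_{w_J\ne0}\ \sum_{i\in J}\operatorname{Re}t_i+O(\log\|P\|).$$

Rescaling by $\epsilon>0$ preserves the $\gamma_i$ and multiplies the $t_i$ by $\epsilon^q$. This proves (i). For $W\subseteq H$, Gaussian elimination in order of increasing $\operatorname{Re}t_i$ shows that the minimum equals $s_W(Q)$. ∎

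### 5.2 Algebraic Spaces of Contours

Let $\mathcal C$ be a compact Riemann surface with function field $K$, and let $P_x$, $x\in\mathcal C$, be a datum with entries in $K$. Remove from $\mathcal C$ a finite set of *punctures* that contains all poles of these entries.

We call $W\subseteq\hat H$ *algebraic* if the ratios of the coordinates of $\omega_W(P_x)$ lie in $K$. Let $\mathcal L$ be the set of algebraic subspaces.

By (2), the map $W\mapsto\Pi W$ identifies $\mathcal L$ with the set of $K$-subspaces of $K^{q-1+m}$ that are stable under the connection $\mathrm d-M$. Indeed, a family of subspaces is stable exactly if its image under $\Pi^{-1}$ is constant. In particular, $\mathcal L$ is closed under sums and intersections.

Let $\hat H_j$ consist of the contours that do not involve $o_{j+1},\dots,o_m$. Each $\Pi\hat H_j$ is a coordinate subspace, so $\hat H_j\in\mathcal L$. This includes $\hat H_0=H$.

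**Lemma 3.** *For $\epsilon\in\mathbb C^*$, the families $P_x$ and $P_x^\epsilon$ have the same algebraic subspaces. Moreover, $\rho\mathcal L=\mathcal L$.*

*Proof.* Let $W\in\mathcal L$, and let $\xi\to\infty$ be a coordinate at a puncture. Write $\omega_W=g\tilde\omega$, where the vector $\tilde\omega$ is holomorphic and non-zero at $\infty$. The function $g$ has no zeros for large $\xi$, and $\log|g|$ grows at most polynomially by Lemma 2. Hence $g=\xi^ne^{\varphi(\xi)+O(1)}$ for a polynomial $\varphi$, and

$$\log\|\omega_W(P_\xi)\|=\operatorname{Re}\varphi(\xi)+O(\log|\xi|). \tag{4}$$

By Lemma 2(i), $e^{-\epsilon^q\varphi(\xi)}\omega_W(P_\xi^\epsilon)=O(|\xi|^C)$ uniformly for $\epsilon\in[1,2]$. The Laurent coefficients of this function in $\xi$ are entire in $\epsilon$. Those of index greater than $C$ vanish on $[1,2]$, hence everywhere. So the function is meromorphic at the puncture for every $\epsilon$.

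This holds at all punctures, so $W$ is algebraic for $P^\epsilon_x$. Rescaling by $1/\epsilon$ gives the converse. The last claim follows from the case $\epsilon=\zeta$ and (3). ∎

**Lemma 4.** *Suppose that, in a possibly ramified coordinate $\xi\to\infty$ at a puncture, $Q_\xi=(R_\xi)^{\xi^\nu}$ with an integer $\nu\geq1$ and $R_\xi\to R$. Then every algebraic $W\subseteq H$ is invariant under all projections $p_D$ of $R$.*

*Proof.* Put $\xi=|\xi|e^{\mathrm i\psi}$. By (4), Lemma 2(ii), and the continuity and homogeneity of $s_W$,

$$|\xi|^{-q\nu}\operatorname{Re}\varphi(\xi)\longrightarrow-s_W\big(R^{e^{\mathrm i\nu\psi}}\big)\qquad\text{for every }\psi.$$

Thus $\deg\varphi\le q\nu$, and $s(\theta):=s_W(R^{e^{\mathrm i\theta/q}})$ has the form $\operatorname{Re}(ce^{\mathrm i\theta})$. The space $H_{0,r}$ of $R^{e^{\mathrm i\theta/q}}$ is the space $H_{\theta,r}$ of $R$. Therefore

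$$0=-s(\theta)-s(\theta+\pi)=\int_{\mathbb R}\big[\dim W-\dim(W\cap H_{\theta,r})-\dim(W\cap H_{\theta+\pi,-r})\big]\mathrm dr .$$

The integrand is non-negative by Lemma 1(i), and locally constant where defined. So it vanishes, and $W$ is the sum of the two intersections. ∎

The next lemma concerns a single polynomial $R\neq y^q$ that is monic and has no terms of degree $q-1$ or $0$. If $R-t$ is a proper power, it accounts for at least $q/2$ of the $q-1$ critical points, so this happens for at most one $t$. Let $N\geq 1$ be maximal such that some $R-t$ is an $N$-th power. Then $N<q$, so $b=q/N$ is a divisor of $q$ with $b\ge2$.

**Lemma 5.** *Let $W\subseteq H$ be invariant under all $p_D$ of $R$. If $b\nmid l$, then $v_l\in W$ or $v_l\perp W$.*

*Proof.* By Lemma 1(ii), the space $\{u':\beta(W,u')=0\}$ is also invariant. It is a complement of $W$, because $\beta(u,u)\ne0$ for $u\neq0$. Hence the projection $Z$ onto $W$ along this space commutes with all $p_D$.

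Decompose $Z=\sum_{s\in\mathbb Z/q}Z_s$ with $\rho Z_s\rho^{-1}=\zeta^sZ_s$. Conjugation by $\rho$ permutes the $p_D$, so each $Z_s$ commutes with them. Also $Z_sv_l\in\mathbb Cv_{l+s}$, where $v_0:=0$. It suffices to prove

$$s\neq0,\ Z_sv_l\ne0\quad\Longrightarrow\quad b\mid l\ \text{ and }\ b\mid l+s. \tag{5}$$

Indeed, $Z$ then commutes with the orthogonal projection onto $v_l$ whenever $b\nmid l$.

Assume the left side of (5), and let $S$ be the constituent of $R$ containing $l$. By Lemma 1(iii), images and preimages under $Z_s$ of $G(R)$-invariant subspaces are invariant. So $S'=S+s$ is a constituent, and $Z_s$ restricts to a bijection $T:H_S\to H_{S'}$.

*Step 1: If $\sigma_D$ has the same spectrum on $H_S$ and $H_{S'}$, it is the identity on both.*

The $\beta$-adjoint $T^\dagger$ also intertwines the $p_D$, and $T^\dagger T$ is diagonal. So $T^\dagger T$ commutes with $G(R)$ and is a scalar. Hence $\beta(Tu,Tu)=c\,\beta(u,u)$ for some $c\neq0$. The numbers $\beta(v_l,v_l)=1/(\zeta^l-1)$ have pairwise distinct arguments, so $c\notin\mathbb R_{>0}$.

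For $u\in p_DH_S$ we have $u=(\sigma_D-1)(\rho-1)^{-1}u$. Splitting $u$ into eigenvectors $u_\lambda$ of $\sigma_D$ gives

$$\beta(u,u)=\sum_{\lambda\ne1}\frac{\|u_\lambda\|^2}{\lambda-1}.$$

These values fill the convex cone generated by the numbers $1/(\lambda-1)$, where $\lambda\neq1$ runs through the spectrum on $H_S$. This cone is $\{0\}$ or a closed sector of angle less than $\pi$. The cone for $H_{S'}$ is $c$ times the cone for $H_S$. So the two can be equal only if both are $\{0\}$.

*Step 2: There is $t_0\in\mathbb C$ such that the spectra agree whenever $t_0\notin D$.*

Put $\kappa(j)=\frac1q\sum_{k\in S}\zeta^{-kj}$ and $\chi=\zeta^{-s}$. The orthogonal projections onto $H_S$ and $H_{S'}$ have entries $\kappa(a-a')$ and $\chi^{a-a'}\kappa(a-a')$. Both commute with $G(R)$. Let the support of $\kappa$ generate the subgroup $h\mathbb Z/q$, where $h\mid q$. It follows that for $g\in G(R)$,

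$$a\equiv a' \pmod h\quad\Longrightarrow\quad ga\equiv ga'\pmod h\ \text{ and }\ \chi^{ga-a}=\chi^{ga'-a'}. \tag{6}$$

Let $h'=\operatorname{lcm}(h,\operatorname{ord}\chi)$. By (6), the residue classes modulo $h$ and modulo $h'$ are nested block systems of $G(R)$. By the correspondence between block systems and decompositions [15], $R=R_1\circ R_2\circ R_3$ with polynomials $R_k$, where the branches of $R_1^{-1}$ and $(R_1\circ R_2)^{-1}$ correspond to the classes modulo $h$ and $h'$, respectively.

The monodromy group of $R_2$ is the stabilizer of a class modulo $h$, acting on its subclasses modulo $h'$. By (6), each element multiplies $\chi^a$ by a constant on this class, so the action is regular. Thus $R_2$ is a Galois covering. Its deck group is a finite group of affine maps, hence a group of rotations, so $R_2$ is unramified outside a single value $y_0$. Put $t_0=R_1(y_0)$.

Let $t_0\notin D$ and $\sigma=\sigma_D$. Each component of $R_1^{-1}(D)$ is simply connected and avoids $y_0$, so $R_2$ is a trivial covering over it. Consequently, $\sigma^na\equiv a\pmod h$ implies $\sigma^na\equiv a\pmod{h'}$.

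Together with (6), this lets us define, cycle by cycle, a function $\psi:\mathbb Z/h\to\mathbb C^*$ with $\psi(\sigma a)\chi^{\sigma a}=\psi(a)\chi^a$. Multiplication by $\psi(a)$ preserves $H_S$, since $\kappa$ is supported on multiples of $h$. Multiplication by $\chi^a$ maps $H_S$ onto $H_{S'}$. Their product commutes with $\sigma$, so the spectra agree.

*Step 3: Conclusion.*

On $H_S+H_{S'}$ we now have $\sigma_D=1$ if $t_0\notin D$. Passing to the opposite half-plane gives $\sigma_D=\rho$ if $t_0\in D$. Fix a generic $\theta$ and move $\partial D$ across $t_0$. We find that the monodromy $g$ of a simple loop around $t_0$ acts as $\rho$ on $H_S+H_{S'}$.

Let $n$ be the order of $l$ in $\mathbb Z/q$. The equation $gv_l=\rho v_l$ means $ga\equiv a+1\pmod n$ for all $a$. So $n$ divides every cycle length of $g$, and $R-t_0$ is an $n$-th power. Hence $n\mid N$, that is, $b\mid l$. The same argument applies to $l+s$. ∎

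We now carry this information from a puncture to an arbitrary point of the curve.

**Proposition 1.** *Suppose that $Q_x$ is not constant in $x$ and has no terms of degree $q-1$ or $0$. Then $q$ has a divisor $b\ge2$ with the following property. Let $x_0$ be a point other than a puncture, and let $S\not\subseteq b\mathbb Z/q$ be a constituent of $Q_{x_0}$. Then every algebraic $W\subseteq H$ contains $H_S$ or is orthogonal to it.*

*Proof.* Choose a point at which some coefficient of $Q_x$ has a pole. Let $\nu$ be the maximum, over $k<q$, of the pole order of the $k$-th coefficient divided by $q-k$. After ramification, $\nu$ is an integer, and Lemma 4 applies with a limit $R\neq y^q$. Take $b$ from Lemma 5, and choose $l\in S$ with $b\nmid l$.

Let $\mathcal L_H$ be the lattice of algebraic subspaces of $H$. Let $W_1$ be its smallest element containing $v_l$, and $W_2$ its largest element orthogonal to $v_l$. Both are $\rho$-invariant by Lemma 3. By Lemmas 4 and 5 they form a *splitting pair*: $W_1\not\subseteq W_2$, and each $W\in\mathcal L_H$ satisfies $W\supseteq W_1$ or $W\subseteq W_2$. It suffices to show that both are $G(Q_{x_0})$-invariant, since then $W_1\supseteq H_S$ and $W_2\perp H_S$.

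*There are only finitely many splitting pairs.* Fix a maximal chain $(V_k)$ in $\mathcal L_H$. Each pair has an index $k$ with $V_k\subseteq W_2$ and $V_{k+1}=V_k+W_1$. Suppose that $(W_1',W_2')$ has the same index. Then $W_1\not\subseteq W_2'$, so $W_1\supseteq W_1'$. By symmetry $W_1=W_1'$. Finally, $W_1$ determines $W_2$ as the largest element that does not contain it.

*Their members are algebraic for the family $\epsilon\mapsto Q_{x_0}^\epsilon$.* Let $W\in\{W_1,W_2\}$. Let $k_0\subset\mathbb C$ be a countable algebraically closed field over which $\mathcal C$, the family, and $x_0$ are defined. Fix $\epsilon\ne0$. By Lemma 3, $\mathcal L_H$ is isomorphic to the lattice of stable subspaces of $K^{q-1}$ for the family $x\mapsto Q_x^\epsilon$.

The connection of this family is defined over $k_0(\epsilon)$ by (2). So $\operatorname{Aut}(\mathbb C/k_0(\epsilon))$ acts on that lattice and permutes its finitely many splitting pairs. The action commutes with evaluation at $x_0$. Hence every ratio $u(\epsilon)$ of coordinates of $\omega_W(Q^\epsilon_{x_0})$, if finite, has a finite orbit and is algebraic over $k_0(\epsilon)$.

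There are only countably many polynomials over $k_0$. So one non-zero polynomial vanishes at $(\epsilon,u(\epsilon))$ for uncountably many $\epsilon$, and therefore identically. Being algebraic and meromorphic on $\mathbb C$, the function $u$ is rational.

Now apply Lemma 4 to the family $\epsilon\mapsto Q_{x_0}^\epsilon$ at $\epsilon=\infty$, where $R=Q_{x_0}$. It shows that $W$ is invariant under all $p_D$ of $Q_{x_0}$. Since $W$ is also $\rho$-invariant, Lemma 1(iii) completes the proof. ∎

### 5.3 Back to Moments and Quantiles

For a union $S$ of constituents of $Q$, let $\gamma_S$ be the orthogonal projection of $\gamma\in H$ onto $H_S$. We use the branches $\eta_a$ for $\theta=0$.

**Lemma 6.** *Let $F$ be a polynomial of degree $j$, where $1\le j<q$. The formula*

$$F_S(\eta_a(t))=\frac1q\sum_{l\in S}\sum_{a'}\zeta^{l(a-a')}F(\eta_{a'}(t)) \tag{7}$$

*defines a polynomial of degree at most $j$, with equality if $j\in S$. For all $\gamma\in H$ we have $\int_\gamma F_S'=\int_{\gamma_S}F'$. In particular, if $j\in S$, then $\int_\gamma F'\ne0$ for some $\gamma\in H_S$.*

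*Proof.* The coefficient matrix in (7) commutes with $G(Q)$. So $F_S$ is single-valued and holomorphic outside a finite set. It is locally bounded and $O(|y|^j)$, hence a polynomial. Since $\eta_{a'}\sim\zeta^{a'-a}\eta_a$, it has the same leading term as $F$ if $j\in S$.

Apply (7) also to a primitive $\Phi$ of $F'e^{-Q}$. As $Q(\eta_{a'}(t))=t$ for all $a'$, the result is a primitive of $F_S'e^{-Q}$. Letting $t\to+\infty$ gives the integral identity. The last claim follows because $F_S'\ne0$ and $\Pi$ is invertible. ∎

*Proof of Theorem 1.* Pass to the normal coordinate. This preserves all hypotheses, and $Q_x$ is now the shape. It is not constant, so $q\ge4$. Let $K$ be generated over $\mathbb C$ by $x$ and the Nash functions involved. We regard $I$ as a subset of the corresponding Riemann surface, disjoint from the punctures.

In each case the assumed relation reads $\int_\gamma f=0$ on $I$, and hence on the whole curve, for a fixed $\gamma\in\hat H$ and a monic $f\in K[y]$:

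- In (b) and (c), $\gamma=\Gamma$, and $f$ has degree 1 and 2, respectively.
- In (a), $f=1$ and $\gamma=(\delta_+-\tau)e_0-(\delta_--\tau)e_{q/2}+\sum_jn_j'o_j$. Here $\delta_\pm\in\{0,1\}$ is the value of the indicator of $U_x$ near $\pm\infty$.

The row vectors over $K$ that annihilate $\Pi\gamma$ form a subspace stable under the dual connection. Its annihilator yields $W\in\mathcal L$ with $\gamma\in W$ and $\int_{\gamma'}f=0$ for all $\gamma'\in W$.

Fix $x_0\in I$, write $Q=Q_{x_0}$, and let $F$ be a primitive of $f$ at $x_0$. Let $S$ be the constituent of $Q$ containing $\deg F\in\{1,2,3\}$. By Lemma 6, $H_S\not\subseteq W$. Proposition 1 therefore gives

$$S\subseteq b\mathbb Z/q\qquad\text{or}\qquad W\cap H\perp H_S. \tag{8}$$

Note that $\Gamma$ has a non-zero component along $v_l$ exactly if $l$ is odd.

*(b)* Here $2\in S$. Either alternative in (8) forces $S$ to consist of even numbers. By (7), the quadratic $F_S$ takes equal values at $\eta_a$ and $\eta_{a+q/2}$. So these points are mirror images in its vertex, and $Q$ is invariant under this point reflection. As $Q$ has no term of degree $q-1$, it is even.

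*(c)* Here $3\in S$ is odd, so the first alternative holds and $b=3$. Let $T$ be the union of all constituents contained in $3\mathbb Z/q$. By Proposition 1, the component of $\Gamma$ in every other constituent lies in $W$. Thus $\Gamma_T\in W$, and $\int_\Gamma F_T'=0$ by Lemma 6.

The cubic $F_T$ takes equal values at $\eta_a,\eta_{a+q/3},\eta_{a+2q/3}$, so $Q$ is constant on its fibres. Hence $Q=Q_1\circ B$, where $B$ is the monic multiple of $F_T-F_T(0)$. The top three coefficients of $Q$ determine $B$, so $B$ and $Q_1$ are real. This gives the contradiction

$$0=\int_{\mathbb R}B'(y)e^{-Q_1(B(y))}\mathrm dy=\int_{\mathbb R}e^{-Q_1(u)}\mathrm du>0 .$$

*(a)* Assume $Q\ne y^q$. Such an $x_0$ exists, and at all other points $\mu_{x_0}$ is symmetric anyway. Since $1\in S$, the second alternative in (8) holds. Moreover $|S|\ge2$. Otherwise the linear polynomial $F_S$ would satisfy $F_S(\eta_{a+1})=\zeta F_S(\eta_a)$, so $Q$ would be invariant under a rotation of order $q$ and equal to $y^q$.

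Put $W_j=W\cap\hat H_j$. Since $(\rho-1)\hat H\subseteq H$, we have

$$V_j:=(W_j+\rho W_j)\cap H=(W\cap H)+(\rho-1)W_j .$$

These spaces are algebraic by Lemma 3. They increase by at most one dimension at a time, and $V_0\perp H_S$. If $V_{j-1}\perp H_S$, then $V_j$ cannot contain $H_S$, which has dimension at least two. So $V_j\perp H_S$ by Proposition 1. By induction $(\rho-1)\gamma\perp H_S$, which means

$$\delta_+-\tau=(-1)^l(\delta_--\tau)\qquad\text{for all }l\in S.$$

For $l=1$ we get $\delta_++\delta_-=2\tau$. Hence $\tau=1/2$ and $\delta_+\ne\delta_-$. The latter forces every $l\in S$ to be odd. Then $F_S(\eta_{a+q/2})=-F_S(\eta_a)$, so $Q$ is invariant under a point reflection and is even. ∎

## 6 Application: Interval Feature Relevance

For a bounded interval we can also rule out changes of location and scale relative to the interval.

**Corollary 1.** *Suppose that, along an arc, a bounded interval with Nash endpoints has constant positive probability. Then the shape is constant, and so are the endpoints in the normal coordinate.*

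*Proof.* The shape $Q$ is constant by Theorem 1(a). Let $z_1<z_2$ be the endpoints in the normal coordinate. Differentiation gives $z_1'e^{-Q(z_1)}=z_2'e^{-Q(z_2)}$.

Suppose that the endpoints are not constant. Then $e^{Q(z_2)-Q(z_1)}=z_2'/z_1'$ is algebraic. The exponential of a non-constant algebraic function is transcendental, so both sides equal a constant $\lambda>0$. Thus $z_2=\lambda z_1+c$, and the polynomial $Q(\lambda y+c)-Q(y)$ is constant. Its top two coefficients give $\lambda=1$ and $c=0$, contradicting $z_1<z_2$. ∎

We can now answer the first question.

**Theorem 2.** *Consider a polynomial energy model of any degree. Fix any real $y_1<y_2$ and any levels $0<\tau_1<\tau_2<1$. The following are equivalent:*

1. *$X_i$ is strongly relevant to $Y$.*
2. *$X_i$ is strongly $\mathbb E$-relevant to the binary label $\mathbf 1\{y_1\le Y\le y_2\}$.*
3. *$X_i$ moves the $\tau_1$-quantile or the $\tau_2$-quantile.*
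4. *$X_i$ moves the mean or the variance.*

*Proof.* Each of 2–4 implies 1. Suppose that one of them fails. Almost every line parallel to the $i$-th axis then splits into finitely many points and arcs on which the functionals in question are constant. Consider one such arc.

If 2 fails, Corollary 1 shows that the shape and both numbers $(y_k-\mathrm{loc})/\mathrm{sc}$ are constant. So $\mu_x$ is constant.

If 3 fails, apply Theorem 1(a) to the half-line below a quantile whose level is not $1/2$. If 4 fails, apply Theorem 1(c). In both cases the shape is constant, so any two laws of the arc differ by an increasing affine map. This map preserves two quantiles, or mean and variance, and is therefore the identity.

Thus the $c_k$ are constant on each arc. By continuity they are constant on the line, so 1 fails. ∎

At the population level, the Markov boundary of the regression task therefore equals that of a single binary classification task. This is the setting in which relevance and $\mathbb E$-relevance coincide [8, Theorem 1].

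The next corollary answers the second question: Examples 1 and 2 show the only ways to hide.

**Corollary 2.** *Consider a regular model and a line parallel to the $i$-th axis.*

*(i) If $X_i$ does not move the $\tau$-quantile for some $\tau\ne1/2$, then all laws on the line are rescalings of one another about this quantile.*

*(ii) If $X_i$ does not move the mean, then the line splits into finitely many intervals. On each of them, the laws are either rescalings of one another about the mean or all symmetric about it. The same holds for the median.*

*Proof.* In a regular model, the shape, the mean, and the quantiles are continuous in $x$. So the functional is constant on every such line. Apply Theorem 1(a) or (b) to each arc. In (i), continuity of the shape joins the arcs. ∎

**Corollary 3.** *Consider a regular model and a semialgebraic set $U\subseteq\Omega\times\mathbb R$ with $\mathbb P(Y\in U_{\mathbf X}\mid\mathbf X)=\tau\in(0,1)$ almost surely. Suppose that $\tau\ne1/2$ or that all $U_x$ are bounded. Then*

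$$Y=\mathrm{loc}(\mathbf X)+\mathrm{sc}(\mathbf X)\,\varepsilon\qquad\text{with }\varepsilon\text{ independent of }\mathbf X.$$

*If the $U_x$ are bounded closed intervals with continuous endpoints, then also $U_x=\mathrm{loc}(x)+\mathrm{sc}(x)U_*$ for a fixed interval $U_*$.*

*Proof.* By Theorem 1(a), the shape is piecewise constant on almost every axis-parallel line. Being continuous, it is constant on $\Omega$. By Corollary 1, the same argument applies to the endpoints in the normal coordinate. ∎

So, within this class, a ReLU network can output exactly calibrated prediction intervals only if they are normalized residual intervals of a location-scale model.

## 7 Evaluation of the Assumptions

All examples below use one construction. Fix $n$ moments, quantiles, or interval probabilities, and an even $q>n$. These functionals define a real-analytic map from $\{c_q>0\}\subset\mathbb R^q$ to $\mathbb R^n$. Near a point of maximal rank, a fibre of this map contains a non-constant analytic curve $x\mapsto c^*(x)$.

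*Example 3 (Analytic coefficients).* If the coefficients in (1) are $c^*(X_1)$, then $X_1$ is strongly relevant but moves none of the $n$ functionals. So for analytic coefficients the classical bound of $q$ moments is optimal. Approximating $c^*$ by polynomials on a compact interval shows that Theorem 2 admits no uniform lower bound on the size of the visible effect.

*Example 4 (Discrete features).* Join two points of $c^*$ by an affine function of $X_1$, and let $X_1$ take only the two corresponding values. Again the feature is hidden, so the assumption on the law of $\mathbf X$ cannot be dropped. A step function between the two points shows the same for the continuity of the $c_k$.

*Example 5 (Weak relevance).* Let the functionals be the first $n$ moments. Let $X_2$ be uniform on an interval, let $X_1$ given $X_2$ have coefficients $c^*(X_2)$, and put $Y=X_1+\varepsilon$ with independent Gaussian noise. This is a regular model. Gaussian convolution is injective, so $Y$ depends on $X_2$, and $X_2$ is weakly relevant. Yet it is $\mathbb E$-irrelevant to $Y,\dots,Y^n$. Hence Theorem 2 does not extend to the all-relevant problem. The example also shows that Corollary 2 of [8] must be restricted to strong relevance.

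## 8 Conclusion

We asked whether selecting features for one certainty measure preserves all others. In polynomial energy models of any degree it does: one bounded interval, two quantiles, or mean and variance identify the entire Markov boundary. Rescaling and symmetry are the only mechanisms that hide a feature from the mean or from a single quantile, and exactly calibrated semialgebraic prediction intervals exist only in location-scale models.

These are statements about the population, and we make no claim about finite samples. By Example 3, a quantitative version would have to depend on the complexity of the coefficient functions. Finding one remains open.
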